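# Algorithm Games and Rational Play When the State Is Never Observed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cho and Libgober (2021) show that an algorithm built from single-threshold strategies induces rational play against a committed Sender, provided it sees the state after every period. We remove this proviso. Our algorithm sees only a signal that depends on its own action, and we identify the condition on that signal under which their conclusions survive. Our main result is a rate. In almost every finite game where the Sender can suggest an action, and in their insurance market with a continuum of contracts, rational play is an $O(T^{-1/2})$-equilibrium of the $T$-period game. This holds even when information comes only from a dominated action. In that case the rate cannot be improved in general, and algorithms with optimal worst-case regret can be no better than order $T^{-1/3}$.

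## 1. Introduction

How much must an algorithm find out about the past in order to act like a rational second mover? Cho and Libgober (2021) introduce *algorithm games*, in which an informed Sender commits to a strategy and an algorithm replies for a sequence of Receivers. Their Theorem 1 constructs an algorithm that combines single-threshold strategies, learns the rational reply, and supports rational play in equilibrium. It assumes that each period's state is revealed free of charge, and that the Receiver is never indifferent.

Both assumptions exclude cases of interest. An insurer never sees a customer's risk, only the claims on contracts it accepted. A platform may learn about a product only by paying for a test. And an optimizing Sender typically pushes the Receiver to indifference. The two difficulties compound, because nearly tied actions take the most data to rank.

We first drop the assumption that states are observed. The conclusions of their theorem hold whenever the signals allow the relevant payoff differences to be estimated. With finitely many states and no duplicate actions, this condition is also necessary. This step adapts ideas from the theory of partial monitoring.

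Our main contribution concerns how fast rational play emerges. Ranking two actions to accuracy $\varepsilon$ takes about $1/\varepsilon^2$ experiments. When experiments are costly, this leads to an average loss of order $T^{-1/3}$, the known minimax rate (Cesa-Bianchi, Lugosi and Stoltz (2006)). Guarantees against manipulation that are derived from regret bounds, such as those of Lin and Chen (2025), inherit this barrier.

We show that about $1/\varepsilon$ experiments are enough in an algorithm game, which gives the rate $T^{-1/2}$. The algorithm does not have to rank nearly tied actions correctly. It only has to make it unprofitable for the Sender to tilt the ranking. A tilt of size $x$ earns her an amount of order $x$, so it suffices to catch it with probability of order $x$. A simple *probation* rule does this. The rule can leave the Receiver with large regret against some strategies, but we prove that any such regret costs the Sender a proportional amount.

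We then show that both the rate and the number of experiments are optimal. The rate is unavailable to algorithms with optimal worst-case regret. It is also unavailable against a Sender who can revise her strategy, so the commitment built into algorithm games is what makes it possible.

## 2. Environment

The model is that of Cho and Libgober (2021), except for what the algorithm observes.

### 2.1. Stage Games

#### 2.1.1. Actions and Signals

A state $\theta\in\Theta$ is drawn from a prior $\pi\in\Pi$ with finite support. The Sender's action $p$, which we call a *price*, lies in a compact set $\mathcal P\subset\mathbb R^n$. It is drawn according to a strategy $\sigma:\Theta\to\Delta(\mathcal P)$. The set $\Sigma$ of feasible strategies contains only strategies with finite support, with no common bound on its size.

The Receiver sees $p$ and chooses $a$ from a finite set $A$. The Sender gets $u(\theta,p,a)\in[0,1]$ and the Receiver gets $v(\theta,p,a)\in[0,1]$. A signal $s$ is then drawn from a distribution $Q(\cdot\mid\theta,p,a)$. The algorithm sees $(p,a,s)$ and nothing else. The original model is the case $s=\theta$.

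#### 2.1.2. Payoffs and the Rational Benchmark

A *belief* $\mu$ is a distribution on $\Theta$ with finite support. We extend $u$ and $v$ linearly to beliefs. The Receiver's *loss* is
$$\ell(\mu,p,a)=\max_{b\in A}v(\mu,p,b)-v(\mu,p,a).$$
Given $\pi$ and $\sigma$, let $\mu_p$ be the posterior at a price $p$ in the support. Action $a$ is a *best reply* at $p$ if $\ell(\mu_p,p,a)=0$.

The *rational benchmark* for $\pi$ is a pair $(\sigma^R,y^R)$ that maximizes the Sender's payoff over strategies $\sigma\in\Sigma$ and selections of best replies to $\sigma$. We assume that it exists, and write $U^R$ for her payoff from it.

#### 2.1.3. Running Example: A Market with Costly Tests

A product is good ($\theta=1$) with probability $1/4$ and bad ($\theta=0$) otherwise. The seller offers it ($p=1$) or does not ($p=0$), and all strategies are feasible. The buyer can *buy*, *pass* or *test*, with payoffs $\theta$, $1/2$ and $0$. The seller gets $1$ if a bad product is bought and $0$ otherwise. Only a test produces a signal, and it reports the state correctly with probability $3/4$.

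In the benchmark the seller offers every good product and one third of the bad ones. The buyer is indifferent after an offer and buys, and he passes otherwise. Thus $U^R=1/4$. Optimality is verified in Section 5.1.

### 2.2. Algorithm Game

An *algorithm* $\tau$ maps the record of past triples $(p,a,s)$, together with private random draws, to a strategy $\mathcal P\to A$ for the current period. The Sender knows $\pi$ and commits to $\sigma$. At the same time, the designer chooses $\tau$ without knowing $\pi$. The pairs $(\theta_t,p_t)$ are then drawn independently across periods.

Since $\theta_t$ and $a_t$ are independent given $p_t$, the Sender's average payoff and the Receiver's *regret* are
$$U_T(\sigma)=\frac1T\sum_{t=1}^T\mathbb E\,u(\mu_{p_t},p_t,a_t),\qquad \mathrm{Reg}_T(\sigma)=\frac1T\sum_{t=1}^T\mathbb E\,\ell(\mu_{p_t},p_t,a_t).$$
The designer's payoff is the rational Receiver's payoff against $\sigma$, minus the regret. Long-run payoffs are limits as $T\to\infty$, with upper limits used for a player who deviates.

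## 3. Algorithm Desiderata

### 3.1. Learning and Accuracy

**Definition 1.** An algorithm has a *PAC guarantee* if, for all $\pi\in\Pi$ and $\sigma\in\Sigma$, the probability that $a_t$ is not a best reply at $p_t$ tends to zero.

Equivalently, the error rate of the prescribed strategy tends to zero in probability. This says nothing about a given horizon, at which the Sender may choose a strategy that is slow to learn. We therefore add a second requirement.

**Definition 2.** An algorithm is *$\varepsilon$-accurate at horizon $T$*, for the prior $\pi$, if
$$\mathrm{Reg}_T(\sigma^R)\le\varepsilon,\qquad U_T(\sigma^R)\ge U^R-\varepsilon,\qquad \sup_{\sigma\in\Sigma}U_T(\sigma)\le U^R+\varepsilon .$$

In that case neither player gains more than $2\varepsilon$ by deviating from $(\sigma^R,\tau)$, and both payoffs are within $\varepsilon$ of the benchmark.

### 3.2. Computational Constraints

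A *single-threshold strategy* takes one action on a set $\{p:w\cdot p\ge\omega\}$ and one action off it. An *ensemble* is a weighted plurality vote of finitely many such strategies. In the terminology of Cho and Libgober (2021), a *recursive ensemble algorithm* obtains the members of the vote from successive weighted best-fit problems, as boosting does.

**Lemma 1.** *Every strategy that is constant outside a finite set of prices is an ensemble of single-threshold strategies.*

### 3.3. What the Signals Must Reveal

A *menu* assigns a nonempty set $A_p\subseteq A$ to each price. It is *observable* if there are bounded measurable functions $g_{p,a}$ such that, for all $\theta$, $p$ and $a,a'\in A_p$,
$$\mathbb E\big[g_{p,a}(b,s)-g_{p,a'}(b,s)\big]=v(\theta,p,a)-v(\theta,p,a'),$$
where $b$ is uniform on $A$ and $s\sim Q(\cdot\mid\theta,p,b)$. Let $M_p\ge1$ bound $|g_{p,a}-g_{p,a'}|$.

**Definition 3.** Feedback is *adequate* if some observable menu contains, at each price, every action that is the unique best reply to some belief. It is *fully adequate* if some observable menu contains every action that is a best reply to some belief.

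This is a price-by-price version of global observability (Bartók et al. (2014)). Observing the state is fully adequate. So is observing only one's own payoff, with $g_{p,a}(b,s)=|A|\,s\,\mathbf 1[b=a]$.

### 3.4. The Probation Algorithm

Besides an observable menu, the algorithm takes three inputs:

- a *default* rule $y_0:\mathcal P\to A$ for resolving ties, such as "accept the offer" or "follow the Sender's suggestion";
- a *fallback* action $a_0$ for unfamiliar prices;
- a number $K\ge1$.

It is not given $\pi$, $\sigma$ or $u$.

In an *experiment* at $p$, the algorithm plays a uniformly random action $b$, observes $s$, and records the scores $\hat v(a)=g_{p,a}(b,s)$ for $a\in A_p$. There are two kinds of experiment, whose data are kept apart.

*Surveys* give a rough ranking. A price is *familiar* in period $t$ if at least $t^{1/3}$ surveys have been run at it. Its *shortlist* $L_t(p)$ consists of the actions in $A_p$ whose average survey score is within
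$$r_t(p)=2M_p\,t^{-1/6}\sqrt{\log(t+1)}$$
of the highest average.

*Trials* decide whether the default will be used. Each rival $a\in A_p\setminus\{y_0(p)\}$ has a *tally* at $p$, initially zero. A trial at $p$ adds
$$\hat v(y_0(p))-\hat v(a)+M_p\zeta$$
to this tally, where $\zeta=\pm1$ is a fresh fair coin. The price is *cleared* once each of its tallies has at some time reached $32K^2M_p^2$.

In period $t$ and at price $p$, the algorithm follows the first rule that applies.

1. With probability $t^{-1/2}$, run a *routine* survey.
2. If $p$ is unfamiliar, run a *catch-up* survey, provided fewer than $\sqrt t$ of these have been run over all prices. If that budget is used up, play $a_0$.
3. If $L_t(p)$ is a singleton or does not contain $y_0(p)$, draw an action uniformly from $L_t(p)$.
4. If $p$ is cleared, play $y_0(p)$.
5. Otherwise $p$ is *on probation*. With probability $\rho=1/(16K)$ run a trial, and otherwise draw an action uniformly from $L_t(p)$.

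All draws can be made at the start of the period. The resulting strategy is constant outside the finite set of familiar prices, so Lemma 1 writes it as an ensemble.

There is also a recursive version. The boosting routine in Cho and Libgober (2021, Lemma 1 and Section 6.3.1) reproduces any assignment of actions to finitely many prices. Apply it to the prices seen so far, and do not count the first appearance of a price as an experiment. Against a strategy with $G$ prices, this adds at most $G$ exceptional periods and changes nothing else in our proofs.

## 4. Statements of the Main Results

The first result extends Theorem 1 of Cho and Libgober (2021), which corresponds to $s=\theta$ in part (a).

**Theorem 1.**

*(a) Suppose feedback is adequate, and best replies are unique on the support for all $\pi\in\Pi$ and $\sigma\in\Sigma$. Then the probation algorithm $\tau$, in its recursive version, is a recursive ensemble algorithm on single-threshold strategies with a PAC guarantee. The pair $(\sigma^R,\tau)$ is a Nash equilibrium of the long-run game and yields the benchmark payoffs.*

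*(b) If feedback is fully adequate, the PAC guarantee holds without uniqueness. So does the equilibrium conclusion, provided $y^R=y_0$ wherever $\sigma^R$ induces a tie.*

*(c) Suppose $\Theta$ is finite, and at no price do two actions give the Receiver the same payoff in every state. If feedback is not adequate, there are two priors and a Sender strategy, with unique best replies under both priors, such that no algorithm has vanishing regret under both.*

For a rate we need to control what the Sender gains from small mistakes. Given $\lambda\in\mathbb R^{\operatorname{supp}\pi}$, define her *excess* as
$$e(\mu,p,a)=u(\mu,p,a)-\lambda\cdot\mu .$$

**Definition 4.** The benchmark is *$K$-regular* if $y^R=y_0$ on the support of $\sigma^R$, and there is $\lambda$ with $\lambda\cdot\pi=U^R$ such that, for all prices $p$ and all beliefs $\mu$ on $\operatorname{supp}\pi$:

- **(R1)** $e(\mu,p,a)\le K\ell(\mu,p,a)$ for every $a$;
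- **(R2)** if two distinct actions both have loss at most $1/K$, then one of them has excess at most $-1/K$.

The fallback is *safe* if, in addition, $e(\mu,p,a_0)\le-\ell(\mu,p,a_0)/K$ for all such $\mu$ and $p$.

Condition (R1) is a Lagrangian certificate that $\sigma^R$ is optimal. Condition (R2) lets the Receiver be indifferent at the optimum, as long as the Sender is not indifferent too. Both conditions become weaker as $K$ grows. Section 5 shows that they hold in almost every finite game with suggestions.

**Theorem 2.** *Suppose feedback is fully adequate with $M_p\le M$ for all $p$, the benchmark is $K$-regular, and $\sigma^R$ uses at most $G$ prices. There is a constant $C=C(K,M,|A|,G)$ such that the probation algorithm has the following properties at every horizon $T$.*

*(a) Against $\sigma^R$, the expected number of periods in which it experiments or departs from $y^R$ is at most $C\sqrt T$.*

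*(b) For every $\sigma$ that uses at most $G$ prices,*
$$U_T(\sigma)+\frac{\mathrm{Reg}_T(\sigma)}{16K}\le U^R+\frac{C}{\sqrt T}.\tag{4.1}$$

*(c) If the fallback is safe, then (4.1) holds for every $\sigma$ with finite support, with the same constant.*

*In particular, the algorithm is $O(T^{-1/2})$-accurate if $\mathcal P$ is finite or the fallback is safe.*

Parts (a) and (b) hold for both versions of the algorithm. Part (c) uses the ensemble of Lemma 1, which also controls play at prices never seen before.

Inequality (4.1) protects the Receiver even if the Sender does not play $\sigma^R$. Any strategy covered by (4.1) that she weakly prefers to $\sigma^R$ leaves him with regret at most $32KC/\sqrt T$.

The last result shows what cannot be improved.

**Theorem 3.** *In the running example, let $\tau$ be any algorithm, possibly depending on $T$ and on all parameters of the game. Suppose it is $\varepsilon$-accurate at horizon $T$, with $0<\varepsilon\le1/100$. Let $m$ be its expected number of tests against $\sigma^R$. Then $m\le2\varepsilon T$, and:*

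*(a) $m\ge1/(625\varepsilon)$, and hence $\varepsilon\ge1/(36\sqrt T)$.*

*(b) Some $\sigma$ has $\mathrm{Reg}_T(\sigma)\ge1/(21\sqrt{m+1})$.*

*(c) A Sender who may revise her strategy after seeing past prices, actions and signals can earn at least $U^R+1/(96\sqrt{m+1})-12\varepsilon$.*

By (a), Theorem 2 has the optimal order in both accuracy and number of experiments. By (b), worst-case regret $O(T^{-1/3})$ forces $m=\Omega(T^{2/3})$, and therefore $\varepsilon=\Omega(T^{-1/3})$. By (c), holding a revising Sender to $U^R+\varepsilon$ also forces $\varepsilon=\Omega(T^{-1/3})$.

## 5. Applications

### 5.1. Wrapping up the Running Example

Code the test result as $s=\pm1$. The menu $\{\text{buy},\text{pass}\}$ is observable, with $g_{p,\text{buy}}=3s\,\mathbf 1[b=\text{test}]$ and $g_{p,\text{pass}}=0$. Let the default be to buy after an offer and to pass otherwise.

Identify a belief with the probability $\mu$ of a good product. Take $\lambda_1=1$ and $\lambda_0=0$, so that $\lambda\cdot\pi=1/4$. Buying has excess $1-2\mu$ and loss $(1/2-\mu)^+$. The other two actions have excess $-\mu$. So (R1) holds with $K=4$. In particular, best replies have nonpositive excess, which confirms that $U^R=1/4$.

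Two actions with loss at most $1/4$ must be buy and pass, and then $\mu\ge1/4$. This gives (R2). By Theorems 2 and 3, the best attainable accuracy is $\Theta(T^{-1/2})$.

### 5.2. Finite Games with Suggestions

Let $\mathcal P=\mathcal P_0\times A$ with $\mathcal P_0$ finite. The second coordinate is a suggested action and does not affect payoffs. All strategies are feasible, and $y_0$ follows the suggestion. When $\mathcal P_0$ is a single point, this is Bayesian persuasion (Kamenica and Gentzkow (2011)).

**Proposition 1.** *For every $\pi$ and $v$, and Lebesgue-almost every $u$ on $\operatorname{supp}\pi\times\mathcal P_0\times A$, there is a benchmark that is $K$-regular for some $K$.*

In these games, every fully adequate form of feedback therefore supports the rate $T^{-1/2}$, however costly the informative actions are.

### 5.3. Insurance

Consider the insurance market of Cho and Libgober (2021, Section 5.3). A firm has wealth $I$ and an increasing, differentiable, strictly concave utility $\varphi$. It suffers damage $D>0$ with probability $\theta\in(0,1)$. It proposes a contract $p=(x,q)$, with indemnity $x$ and premium $q$. The insurer earns $q-\theta x$ by accepting and $0$ by rejecting.

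Let $\bar\theta$ be the prior mean. Suppose $\mathcal P$ contains the full-insurance contract $(D,\bar\theta D)$, and all finite-support strategies are feasible. The insurer learns only whether damage occurred, and only on contracts it accepted.

**Proposition 2.** *Rescale payoffs to $[0,1]$, and let the default be to accept and the fallback to reject. Feedback is fully adequate with bounded $M_p$. Pooling on $(D,\bar\theta D)$ is a $K$-regular benchmark for some $K$, and the fallback is safe.*

Here the state is never seen, the insurer is exactly indifferent in equilibrium, and the firm may deviate to arbitrarily many contracts. The algorithm is still $O(T^{-1/2})$-accurate.

## 6. Overview of the Proofs of the Main Results

### 6.1. Learning from Surveys (Theorem 1)

Surveys become rare but never stop, so each shortlist eventually equals the set of best replies. If the default is among them, its tallies have nonnegative drift and any probation ends. For the converse, inadequate feedback produces two priors that generate the same signals and call for different actions.

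### 6.2. Deterrence through Trials (Theorem 2)

Surveys are too few to detect the small deviations that matter at accuracy $T^{-1/2}$. Two facts about random walks make up the difference.

First, a walk with no drift stays below a fixed level for $k$ steps with probability $O(k^{-1/2})$. A benchmark price therefore spends $O(\sqrt T)$ periods on probation in expectation.

Second, a walk with drift $-x$ ever reaches that level with probability at most $e^{-cx}$, where the designer controls $c$. A price at which the default has a small loss $x$ is therefore never cleared with probability at least about $cx$. By (R2), probation costs the Sender a fixed amount per period. By (R1), clearance earns her at most $Kx$. For large $c$ the first effect dominates.

The comparison is made separately at each price, which is why the size of the support drops out in part (c).

### 6.3. Hiding a Deviation (Theorem 3)

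The seller replaces a mass $x$ of good offers by bad ones. The frequency of offers is unchanged, so only tests can expose her. To deter a deviation of order $\varepsilon$, the algorithm must multiply a rejection probability of order $\varepsilon$ by a constant. This requires relative entropy of order $\varepsilon$, and each test supplies only order $\varepsilon^2$. A seller who can revise her strategy stops as soon as the evidence begins to move, which defeats rare but long investigations.

## 7. Conclusion

### 7.1. Literature

The model, the ensemble requirement and the passage from a PAC guarantee to equilibrium are due to Cho and Libgober (2021), who build on Rubinstein (1993). They set experimentation aside, noting that with many Receivers per period a few could be assigned to try each action. Their Example 1 shows that ties can defeat an algorithm that best responds to the empirical distribution.

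Estimating payoffs from signals through random experiments goes back to Piccolboni and Schindelhauer (2001). Cesa-Bianchi, Lugosi and Stoltz (2006) establish the $T^{-1/3}$ rate, and Bartók et al. (2014) classify finite problems by their minimax regret. Theorem 1 and Theorem 3(b) adapt arguments from this literature.

Deng, Schneider and Sivan (2019) show that vanishing swap regret holds an opponent to her Stackelberg payoff. Arunachaleswaran et al. (2025) obtain a $T^{-1/2}$ bound in polytope games, for a learner who observes the opponent's play. The closest quantitative result is that of Lin and Chen (2025), which allows any feedback that supports low regret. Under their conditions, average contextual swap regret $r$ places the principal's value between $U^R-O(\sqrt r)$ and $U^R+O(r)$. Their principal may revise her strategy. Theorem 2 gives a faster rate for a committed one, and Theorem 3(b) shows that a better worst-case regret bound cannot deliver it. Muthukumar and Sahai (2019) study a follower who estimates a commitment from $m$ samples, and obtain errors of roughly $m^{-1/2}$. Ours are of order $1/m$.

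Probation draws on review strategies (Radner (1985)), random auditing (Mookherjee and Png (1989)) and one-sided sequential tests (Robbins (1970)). Bates, Jordan, Sklar and Soloff (2022) also design tests around the incentives of the party being tested. The vector $\lambda$ is the usual dual variable in persuasion (Dworczak and Kolotilin (2024)). We know of no earlier result giving (4.1), or a $T^{-1/2}$ rate for rational play under costly feedback.

### 7.2. Discussion of Model Assumptions

**Knowledge of $K$.** The designer can replace $K$ by a nondecreasing sequence $K_t\to\infty$, calling a price cleared when its tallies have reached the current level. The inequalities in Appendix C apply once $K_t\ge K$, and the count in part (a) becomes $O(K_T^3\sqrt T)$. One algorithm then covers all values of $K$, at the cost of a factor that grows as slowly as desired.

**Discounting.** If a bounded sequence satisfies $\sum_{t\le T}x_t\le C\sqrt T$ for all $T$, then summation by parts and Jensen's inequality give $(1-\delta)\sum_t\delta^{t-1}x_t\le C\sqrt{1-\delta}$. Theorem 2 therefore gives accuracy $O(\sqrt{1-\delta})$ under discounting.

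**Limits.** Our algorithm randomizes. Because it keeps experimenting, its error probability does not decay exponentially, as it can when states are observed. Theorem 2 claims no rate for benchmarks that are not regular.

### 7.3. Final Remarks

Rational play does not require that the state be revealed. Against a committed Sender it can also require far less data than learning the rational reply uniformly would. We leave open the best rate for benchmarks at which both players are indifferent.

## A. Preliminary Lemmas

*Proof of Lemma 1.* Let the strategy equal $a^*$ except at $p_1,\dots,p_k$, where it equals $a_i\ne a^*$. Put $J=kn+1$ and $w_j=(1,j,\dots,j^{n-1})$ for $j=1,\dots,J$. Any $n$ of these vectors are linearly independent.

For each $i$, each $j$ and each choice of sign, give one vote to the strategy that plays $a_i$ if $\pm w_j\cdot(p-p_i)\ge0$ and $a^*$ otherwise. The pair indexed by $(i,j)$ casts one vote for $a_i$ and one for $a^*$, except on the hyperplane $w_j\cdot(p-p_i)=0$. There, one vote is transferred from $a^*$ to $a_i$. Add constant strategies so that, before transfers, $a^*$ leads every other action by exactly $2kn+1$.

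A point other than $p_i$ lies on at most $n-1$ of the hyperplanes indexed by $i$. Outside $\{p_1,\dots,p_k\}$ there are thus at most $k(n-1)$ transfers, and $a^*$ wins. At $p_i$, action $a_i$ receives at least $J$ transfers and every other action at most $k(n-1)$. Since $2J>2kn+1$, action $a_i$ wins. ∎

For the rest of this appendix and the next two, fix $\pi$ and $\sigma$. The decision to experiment does not depend on the current state or on the experimental action. We may therefore generate the process as follows. For each price in the support, draw in advance two independent i.i.d. lists of experimental outcomes, with states drawn from $\mu_p$. Surveys read successive entries of one list, and trials read the other.

Let $\mathcal G$ be the sigma-field generated by all prices, the coins for rule 1, and the survey lists. Survey times depend only on the prices and these coins. Familiarity and shortlists are $\mathcal G$-measurable. The trial lists and the draws in rules 3 and 5 are independent of $\mathcal G$.

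Call a familiar price *well estimated* in period $t$ if every difference of its average survey scores is within $r_t(p)$ of its mean.

**Lemma 2.** *Given the prices and the coins for rule 1, a familiar price fails to be well estimated in period $t$ with probability at most $|A|^2/(t+1)^2$. If it is well estimated and $A_p$ contains all best replies, then $L_t(p)$ contains all best replies, and each of its members has loss at most $2r_t(p)$.*

*Proof.* Each difference averages at least $t^{1/3}$ i.i.d. variables in $[-M_p,M_p]$. By Hoeffding's inequality, it deviates by more than $r_t(p)$ with probability at most
$$2\exp\!\big(-t^{1/3}r_t(p)^2/(2M_p^2)\big)=2(t+1)^{-2}.$$
Sum over unordered pairs of actions. The second claim follows from the definition of the shortlist. ∎

**Lemma 3.** *Consider a random walk started at zero, with i.i.d. increments $Y+M\zeta$, where $|Y|\le M$ and $\zeta$ is an independent fair sign. Let $N$ be the first time it is at least $B>0$.*

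*(i) If $\mathbb EY=-x<0$, then $\mathbb P(N<\infty)\le e^{-Bx/M^2}$.*

*(ii) If $\mathbb EY\ge0$, then $\mathbb P(N>k)\le5(B/M+3)/\sqrt k$ for all $k\ge1$.*

*Proof.* (i) Hoeffding's lemma gives $\mathbb E e^{\eta(Y+M\zeta)}\le e^{-\eta x+\eta^2M^2}$, which equals $1$ at $\eta=x/M^2$. The exponential of $\eta$ times the walk is then a nonnegative supermartingale. Its maximal inequality gives the claim.

(ii) Subtracting the drift can only increase $N$. The centered walk $W$ has increments bounded by $3M$, with variance at least $M^2$. Let $N'$ be its exit time from $(-h,B)$, which has finite mean. The variable $W_{N'}$ has mean zero and lies in $[-h-3M,\,B+3M]$. Hence
$$\mathbb P(W_{N'}\le-h)\le\frac{B+3M}{h},\qquad M^2\,\mathbb EN'\le\mathbb EW_{N'}^2\le(B+3M)(h+3M).$$
The first bound is Markov's inequality for $B+3M-W_{N'}$. The second uses Wald's identity and $(B+3M-W_{N'})(W_{N'}+h+3M)\ge0$.

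If $N>k$, then either the exit is at the bottom or $N'>k$. Taking $h=M\sqrt k$ gives
$$\mathbb P(N>k)\le\Big(\frac BM+3\Big)\Big(\frac2{\sqrt k}+\frac3k\Big),$$
which implies (ii). ∎

**Lemma 4.** *The expected number of surveys up to period $T$ is at most $3\sqrt T+1$. If $\sigma$ uses at most $G$ prices, rule 2 plays the fallback only in periods $t\le(2G)^6$.*

*Proof.* Routine surveys number at most $2\sqrt T$ in expectation, and catch-up surveys at most $\sqrt T+1$. Before period $t$, each price receives at most $\lceil t^{1/3}\rceil\le2t^{1/3}$ catch-up surveys. The budget is therefore used up only if $2Gt^{1/3}\ge\sqrt t$. ∎

## B. Proof of Theorem 1

### B.1. Parts (a) and (b)

In both parts the menu contains all best replies on the support. Fix $p$ in the support. The number of routine surveys at $p$ before period $t$ is a sum of independent indicators, with mean of order $\sqrt t$. By the Chernoff bound, Lemma 2 and the Borel–Cantelli lemma, $p$ is almost surely familiar and well estimated for all large $t$. Since $r_t(p)\to0$, the shortlist eventually equals the set of best replies.

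If this set is a singleton or does not contain $y_0(p)$, rule 3 eventually applies outside routine surveys. Otherwise $y_0(p)$ is a best reply, and all tallies have nonnegative drift. By Lemma 3(ii), finitely many trials clear $p$. A price that stayed on probation forever would receive infinitely many trials, so $p$ is almost surely cleared.

Routine surveys have vanishing probability. Hence, with probability tending to one, $a_t$ is a best reply, and it equals the default whenever the default is a best reply. This proves the PAC guarantee.

It follows that $\limsup_T U_T(\sigma)\le U^R$ for every $\sigma\in\Sigma$. Under the hypotheses of (a) or (b), we also have $U_T(\sigma^R)\to U^R$ and $\mathrm{Reg}_T(\sigma^R)\to0$. No algorithm has negative regret, so $(\sigma^R,\tau)$ is an equilibrium. The recursive form was given in Section 3.4. ∎

### B.2. Part (c)

For a price $p$, let $\mathcal L_p\subseteq\mathbb R^\Theta$ be the linear space of functions $\theta\mapsto\mathbb E[g(b,s)\mid\theta,p]$, with $b$ uniform and $g$ bounded and measurable. Write $v_a=v(\cdot,p,a)$.

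Since feedback is not adequate, there are a price $p$ and actions $a,a'$, each the unique best reply to some belief, with $v_a-v_{a'}\notin\mathcal L_p$. Choose $z\perp\mathcal L_p$ with $z\cdot v_a\ne z\cdot v_{a'}$. The coordinates of $z$ sum to zero, because $\mathcal L_p$ contains the constants. Taking $g$ to be an indicator shows that beliefs differing by a multiple of $z$ give the same signal distribution under every action.

Join an interior belief where $a$ is uniquely optimal to an interior belief where $a'$ is uniquely optimal. Since no two actions are duplicates, the first endpoint can be chosen so that no two actions tie there. Along the segment, the best reply is then unique except at finitely many points. At one of these points, say $\mu$, two best replies $c,c'$ satisfy $z\cdot v_c\ne z\cdot v_{c'}$.

For small $\eta>0$, the best replies to $\mu+\eta z$ maximize $z\cdot v_c$ among the best replies to $\mu$, and those to $\mu-\eta z$ minimize it. These two sets are disjoint. A small generic change in $\mu$ makes both of them singletons.

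Take $\mu\pm\eta z$ as the two priors, and let the Sender always choose $p$. Any algorithm has the same distribution of actions under both priors. Every action has positive loss under at least one of them. The sum of the two regrets is therefore bounded away from zero. ∎

## C. Proof of Theorem 2

### C.1. Play against the Benchmark

Let $\sigma=\sigma^R$, and let $N_p$ be the number of trials needed to clear $p$. The default is a best reply, so Lemma 3(ii) and a union bound over rivals give
$$\mathbb P(N_p>k)\le C_0/\sqrt k,\qquad C_0=5|A|(32K^2M+3).$$
The expected number of trials at $p$ up to period $T$ is therefore at most
$$\mathbb E\min(N_p,T)\le1+2C_0\sqrt T.$$
Each use of rule 5 is a trial with probability $\rho$. So rule 5 is used at most $16KG(1+2C_0\sqrt T)$ times in expectation.

Consider any other period that is not a survey, and in which $p_t$ is familiar and well estimated. The shortlist contains $y_0(p_t)=y^R(p_t)$, and rule 3 or rule 4 plays it. By Lemmas 2 and 4, the remaining periods number at most $3\sqrt T+1+(2G)^6+|A|^2$ in expectation. This proves (a).

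### C.2. Play against a Deviation

Fix any $\sigma$ with finite support, and define
$$f(p,a)=e(\mu_p,p,a)+\frac{\ell(\mu_p,p,a)}{16K}.$$
Posteriors average to the prior and $\lambda\cdot\pi=U^R$. Hence
$$U_T(\sigma)-U^R+\frac{\mathrm{Reg}_T(\sigma)}{16K}=\frac1T\sum_{t=1}^T\mathbb E f(p_t,a_t).\tag{C.1}$$
Applying (R1) to a best reply gives $\lambda\cdot\mu\ge0$. Thus $e\le1$ and $f\le2$ everywhere.

Choose $t_1=t_1(K,M)$ such that $2r_t(p)\le1/(2K^2)$ for all $p$ and all $t\ge t_1$. Call period $t$ *ordinary* if $t\ge t_1$, no survey is run, and $p_t$ is familiar and well estimated. This event belongs to $\mathcal G$. We claim that
$$\mathbb E[f(p_t,a_t)\mid\mathcal G]\le0\quad\text{in every ordinary period.}\tag{C.2}$$

Write $p=p_t$ and $L=L_t(p)$. If $L$ is a singleton, its member is a best reply by Lemma 2, and (R1) gives $f\le0$. Suppose from now on that $|L|\ge2$.

**Step 1: the lottery on the shortlist costs the Sender.** Every action in $L$ has loss at most $1/(2K^2)$. By (R1), its excess is at most $1/(2K)$. By (R2), all but at most one of these actions have excess at most $-1/K$. A uniform draw from $L$ thus has mean excess at most
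$$\frac1{|L|}\Big(\frac1{2K}-\frac{|L|-1}{K}\Big)\le-\frac1{4K}.$$
Under rule 5, the mean excess is at most $\rho-(1-\rho)/(4K)\le-1/(8K)$. Since $\ell\le1$, the mean of $f$ is at most $-1/(16K)$ under either rule 3 or rule 5. This proves (C.2) when $y_0(p)\notin L$.

**Step 2: clearance does not make up for it.** Suppose $y_0(p)\in L$. Let $x$ be the loss of the default, and let $q$ be the probability, given $\mathcal G$, that $p$ has been cleared before period $t$.

If $x>0$, the tally against a best reply has drift $-x$. Clearance requires the partial sums along the trial list to reach $32K^2M_p^2$, and that list is independent of $\mathcal G$. Lemma 3(i) gives
$$q\le e^{-32K^2x}.$$
This bound is trivial when $x=0$. Since $q\log(1/q)\le1-q$, it implies $32K^2xq\le1-q$.

By (R1), $f(p,y_0(p))\le2Kx$. Combining this with Step 1,
$$\mathbb E[f(p_t,a_t)\mid\mathcal G]\le2Kxq-\frac{1-q}{16K}\le0 .$$
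This proves (C.2).

**Step 3: the other periods.** Early periods, surveys and badly estimated periods number at most $t_1+3\sqrt T+1+|A|^2$ in expectation, whatever the size of the support. Each contributes at most $2$ to the sum in (C.1).

The only periods left are those in which rule 2 plays the fallback. If $\sigma$ uses at most $G$ prices, there are at most $(2G)^6$ of them. This proves (b). If the fallback is safe, then $f(p,a_0)\le0$ in each of them. This proves (c).

Finally, (a) gives the first two inequalities of Definition 2, and (4.1) gives the third. When $\mathcal P$ is finite, take $G=|\mathcal P|$. ∎

## D. Proof of Theorem 3

For $0\le x\le1/4$, let $\sigma_x$ offer a good product with probability $1-4x$ and a bad one with probability $(1+4x)/3$. Then $\sigma_0=\sigma^R$. Under every $\sigma_x$ an offer has probability $1/2$, and an offered product is bad with probability $1/2+2x$. A test is favorable with probability $1/2-x$ after an offer, and $1/4+x$ otherwise.

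Let $\mathbb P_x$ be the law of the algorithm's record up to period $T$. The relative entropy from a Bernoulli($\alpha$) law to a Bernoulli($\alpha'$) law is at most $(\alpha-\alpha')^2/(\alpha'(1-\alpha'))$. Each test therefore contributes at most $16x^2/3$, and the chain rule gives
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_x)\le6x^2m.\tag{D.1}$$
We also use the standard bound $\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'})^2\le\mathrm{KL}(\mathbb P\,\|\,\mathbb P')$.

Draw a period uniformly from $\{1,\dots,T\}$, independently of play. Let $\beta_x$ be the probability, under $\sigma_x$, that in this period an offer is made and not bought. Let $\gamma$ be the probability, under $\sigma_0$, that in this period there is a purchase without an offer.

Against $\sigma_0$, a test and a purchase without an offer each have loss at least $1/2$. Hence $m\le2\varepsilon T$ and $\gamma\le2\varepsilon$. Moreover,
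$$U_T(\sigma_0)=\tfrac14-\tfrac12\beta_0+\gamma\ge\tfrac14-\varepsilon,$$
so
$$\beta_0\le6\varepsilon.\tag{D.2}$$

**Part (a).** We have
$$U_T(\sigma_x)\ge(\tfrac12-\beta_x)(\tfrac12+2x)\ge\tfrac14+x-\beta_x.$$
Accuracy thus requires $\beta_x\ge x-\varepsilon$. Take $x=25\varepsilon$. By (D.1), (D.2) and data processing,
$$6(25\varepsilon)^2m\ge\big(\sqrt{\beta_x}-\sqrt{\beta_0}\big)^2\ge\big(\sqrt{24\varepsilon}-\sqrt{6\varepsilon}\big)^2=6\varepsilon .$$
So $m\ge1/(625\varepsilon)$. Together with $m\le2\varepsilon T$, this gives $\varepsilon^2\ge1/(1250T)$.

**Part (b).** Take $x=1/\sqrt{48(m+1)}$. The divergence in (D.1) is at most $1/8$, so Pinsker's inequality gives $\beta_x\le\beta_0+1/4\le0.31$. Buying after an offer has loss $2x$. Hence
$$\mathrm{Reg}_T(\sigma_x)\ge2x(\tfrac12-\beta_x)\ge0.38x\ge\frac1{21\sqrt{m+1}}.$$

**Part (c).** Take $x=1/(24\sqrt{m+1})$. The seller tracks the likelihood ratio of the test results under $\sigma_x$ relative to $\sigma_0$. She plays $\sigma_x$ until this ratio first leaves $(1/2,2)$, and $\sigma_0$ from then on.

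Let $\mathbb P'$ be the resulting law of the record. Its density $\Lambda$ with respect to $\mathbb P_0$ is the stopped ratio. Each test multiplies the ratio by at most $2$, so $\Lambda\le4$. As in (D.1),
$$\mathbb E_0(\sqrt\Lambda-1)^2\le\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P')\le6x^2m.$$
Stopping implies $(\sqrt\Lambda-1)^2\ge1/12$. So she stops with $\mathbb P_0$-probability at most $72x^2m\le1/8$.

In the random period, an offer is made and not bought with $\mathbb P'$-probability at most $4\beta_0\le24\varepsilon$. The ratio exceeds $1/2$ before stopping. So the $\mathbb P'$-probability that an offer is bought while she is still playing $\sigma_x$ is at least
$$\tfrac12\big(\tfrac12-\beta_0-\tfrac18\big)\ge\tfrac18 .$$
Her payoff is therefore at least
$$\tfrac12\big(\tfrac12-24\varepsilon\big)+2x\cdot\tfrac18=\tfrac14-12\varepsilon+\frac1{96\sqrt{m+1}}.$$
This proves (c). ∎

## E. Proofs for Applications

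*Proof of Proposition 1.* Restrict attention to $\operatorname{supp}\pi$. For $p\in\mathcal P_0$, let $B(p,a)$ be the polytope of beliefs at which $a$ is a best reply. An *outcome* is a law of $(\theta,p,a)$ with marginal $\pi$, in which the posterior given $(p,a)$ lies in $B(p,a)$. Outcomes form a nonempty polytope. Every strategy with best replies induces an outcome, and every outcome is induced by suggestions that are followed. For almost every $u$ the optimal outcome is unique. Let $\sigma^R$ induce it in this way.

List the triples $(\mu_i,p_i,a_i)$ in which $\mu_i$ is a vertex of $B(p_i,a_i)$. Then
$$U^R=\max\Big\{\sum_i w_i\,u(\mu_i,p_i,a_i):\ w\ge0,\ \sum_iw_i\mu_i=\pi\Big\}.$$
A linear program with an optimum has a strictly complementary pair of optimal solutions (Goldman and Tucker (1956)). So there are an optimal $w$ and a vector $\lambda$ with $\lambda\cdot\pi=U^R$ such that $e(\mu_i,p_i,a_i)\le0$ for all $i$, with equality exactly when $w_i>0$. In particular, $e\le0$ wherever $\ell=0$.

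On each $B(p,b)$, both $e(\cdot,p,a)$ and $\ell(\cdot,p,a)$ are linear. For large $K$, (R1) holds at the finitely many vertices of these polytopes, and hence everywhere.

Suppose that distinct actions $a,b$ both had zero loss and zero excess at some $(\mu,p)$. Then $\mu$ is a convex combination of vertices of $B(p,a)$ with zero excess, all of which carry positive weight. Moving a small multiple of $\mu$ from $(p,a)$ to $(p,b)$ would give a second optimal outcome, a contradiction.

Hence, for $a\ne b$, the continuous function
$$\max\{\ell(\mu,p,a),\ \ell(\mu,p,b),\ -e(\mu,p,a),\ -e(\mu,p,b)\}$$
is positive everywhere. By compactness it exceeds $1/K$ for large $K$, which gives (R2). ∎

*Proof of Proposition 2.* We work in the original units, since rescaling affects only the constants. Let $s\in\{0,1\}$ indicate damage. The scores
$$g_{p,\text{accept}}=2(q-sx)\,\mathbf 1[b=\text{accept}],\qquad g_{p,\text{reject}}=0$$
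make the full menu observable, and they are bounded on $\mathcal P$.

Put $\bar w=I-\bar\theta D$ and
$$\lambda_\theta=\varphi(\bar w)+\varphi'(\bar w)(\bar\theta-\theta)D.$$
Then $\lambda\cdot\pi=\varphi(\bar w)$. This is the firm's payoff from pooling on $(D,\bar\theta D)$, a contract the insurer is willing to accept.

The firm's expected wealth under an accepted contract is $I-q-\theta D+\theta x$. Bounding $\varphi$ by its tangent at $\bar w$ gives
$$u(\theta,p,\text{accept})\le\lambda_\theta-\varphi'(\bar w)(q-\theta x).$$
Hence $e(\mu,p,\text{accept})\le\varphi'(\bar w)\,\ell(\mu,p,\text{accept})$.

After a rejection, wealth is random with mean $I-\theta D$. Strict concavity gives $u(\theta,p,\text{reject})<\lambda_\theta$. The left side does not depend on $p$, and $\pi$ has finite support. So $e(\mu,p,\text{reject})\le-\Delta$ for some $\Delta>0$.

For large $K$ these two bounds give (R1), (R2) and safety. Finally, (R1) shows that no strategy earns more than $\lambda\cdot\pi$ against best replies, so pooling is a benchmark. ∎
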